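# Restarts and gradient complexity in bound-constrained quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active set methods restart the conjugate gradient (CG) iteration whenever the working set changes. This paper asks how much of the resulting loss is unavoidable. We consider a possibly nonconvex quadratic function of $n$ variables, at most $m$ of which have bounds. Its Hessian has norm at most $L$, and its initial value exceeds its infimum on the box by at most $\Delta$. We count the gradient evaluations needed to bring the Euclidean norm of the reduced gradient down to $\varepsilon$, assuming that $K=L\Delta/\varepsilon^2\ge1$.

The first part gives a deterministic method that, knowing $L$ and $\Delta$, needs $O(\sqrt{(m+1)K})$ evaluations, however often the active set changes.

The second part shows that no deterministic method does substantially better. If $m$, $n$ and $K$ exceed an absolute constant, the worst case cost of the best deterministic method is $\min\{n,\sqrt{mK},K\}$, up to a factor $O((\log m)^{9/2})$. The middle term is the cost of one CG restart per bounded variable.

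## 1 Introduction

This paper studies how many gradients are needed to find an approximate stationary point of the problem

$$
\begin{array}{ll}\min & f(x)=\gamma+c^Tx+\frac12x^TGx\\ \text{s.t.} & x\in\mathbb R^n,\quad \underline x\le x\le\overline x,\end{array}\tag{1}
$$

where $G$ is symmetric, possibly indefinite, and at most $m$ variables have a finite bound. We assume $\|G\|\le L$ and $f(x^0)-\inf f\le\Delta$, ask for a reduced gradient of Euclidean norm at most $\varepsilon$, and put $K:=L\Delta/\varepsilon^2$.

Active set methods such as that of Moré & Toraldo [8] apply conjugate gradients (CG) on a face of the box. Neumaier & Azmi [10] design such a scheme to limit zigzagging and to make the reduced gradient small. They note that each change of the working set forces a restart of CG. This suggests a question: *are the restarts a defect of active set methods, or must every method pay for them, and what is the cost of $m$ bounds?*

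Without bounds, the optimal number of gradients is of order $\sqrt K$ in high dimension; see Nemirovsky [9] and Carmon et al. [4]. For convex problems, $O(\sqrt K)$ gradients suffice with any number of bounds (Lee et al. [7]). For general smooth nonconvex functions, order $K$ is necessary (Carmon et al. [3]).

The closest earlier result is the recent preprint [13], which proves a lower bound of order $K$ for a quadratic objective on a known polytope. Thus the rate $\varepsilon^{-2}$ for constrained quadratics is not new. What is determined here is the transition from $\sqrt K$ to $K$ as simple bounds are added.

Related work treats other models. Xie & Wright [12] need about $\varepsilon^{-7/4}$ gradients and Hessian-vector products under bounds, with a scaled stopping test that is weaker near the bounds. The preprint [14] treats general smooth functions on a cube of fixed dimension. Fearnley et al. [5] study the computational complexity of (1) with explicitly given data.

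We show in Theorem 3.3 that $1+11\sqrt{(m+1)K}$ gradients suffice when $m+1\le27K$. For $m\ge1$ this has the order of $m\sqrt{K/m}$, the cost of $m$ separate CG runs that gain $\Delta/m$ each. Although the box may have $3^m$ faces, one need not pay for more than about one restart per bounded variable.

Our main result, Theorem 7.1, says that every deterministic method must pay this price up to a logarithmic factor, provided that $m$ is large, $m\le K$ and $n\ge5\sqrt{mK}$. Theorem 7.2 then gives the deterministic complexity $\min\{n,\sqrt{mK},K\}$, up to the same factor, for all sufficiently large $m$, $n$ and $K$. We prove no lower bound for randomized methods.

The lower bound uses the classical idea of constructing a chain of variables while the method runs [4, 9]. The usual way to hide such a chain is to rotate it, but a box cannot be rotated. Sections 4 and 5 therefore build a chain that tolerates being only approximately aligned with the coordinates. Section 6 uses unbounded variables to slow down the rate at which a method can learn about the bounded ones, even if it explores many of them at once.

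## 2 Bound-constrained quadratic problems

Unless marked otherwise, norms are Euclidean norms and the associated operator norms. Logarithms are natural. We assume $\underline x_i<\overline x_i$ for all $i$. A variable is **bounded** if at least one of its bounds is finite, and **unbounded** otherwise. We write $g(x)=c+Gx$.

At a feasible point $x$, the **reduced gradient** has the components

$$
g_{\rm red}(x)_i=\begin{cases}\min(0,g_i(x))&\text{if }x_i=\underline x_i,\\ \max(0,g_i(x))&\text{if }x_i=\overline x_i,\\ g_i(x)&\text{otherwise.}\end{cases}
$$

The point $x$ is **$\varepsilon$-stationary** if $\|g_{\rm red}(x)\|\le\varepsilon$. We call a vector $\hat g$ **compatible** with $x$ if

$$
\hat g_i>0\ \Rightarrow\ x_i=\underline x_i,\qquad \hat g_i<0\ \Rightarrow\ x_i=\overline x_i .
$$

Then $\|g_{\rm red}(x)\|$ is the distance from $g(x)$ to the set of compatible vectors.

A **deterministic method** is given $L$, $\Delta$, $\varepsilon$, the box and a feasible point $x^0$. An **evaluation** returns $f$ and $g$ at a point of $\mathbb R^n$, which need not be feasible. The evaluation points and the final output may be arbitrary functions of the data and the earlier answers. Arithmetic is exact and is not counted. Once $g(x^0)$ is known, a product with $G$ costs one evaluation.

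Let $Q(n,m,K)$ be the least number of evaluations with which some deterministic method returns an $\varepsilon$-stationary point for every problem (1) that has at most $m$ bounded variables and satisfies

$$
\|G\|\le L,\qquad f(x^0)-\inf_{\underline x\le x\le\overline x}f(x)\le\Delta .
$$

Replacing $f(x)$ by $af(x/b)$, with $a,b>0$, multiplies $L,\Delta,\varepsilon$ by $a/b^2,\ a,\ a/b$. Hence $Q$ depends on these three numbers only through $K$. It is nondecreasing in $m$ and $K$.

The following bounds are well known.

**2.1 Proposition.** *We have $Q(n,m,K)\le\min\{8K+2,\ n+1\}$.*

*Proof.* Let $x+s$ be the projection of $x-g(x)/L$ to the box. Then $g(x)+Ls$ is compatible with $x+s$, and $(g(x)+Ls)^Ts\le0$. Therefore

$$
\|g_{\rm red}(x+s)\|\le\|Gs-Ls\|\le2L\|s\|,\qquad f(x+s)\le f(x)-\tfrac L2\|s\|^2 .
$$

Each step that does not end at an $\varepsilon$-stationary point thus gains more than $\varepsilon^2/(8L)$. This gives the first bound. The gradients at $n+1$ affinely independent points determine $g$, after which the iteration needs no evaluations. □

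## 3 Eliminating the unbounded variables

In this section, $B$ and $F$ denote the index sets of the bounded and the unbounded variables. Since $f$ is bounded below on the box, the eigenvalues of $G_{FF}$ lie in $[0,L]$.

We eliminate $x_F$ approximately, with a polynomial in $G_{FF}$ that is the same in all iterations. Changes of the active set then occur only in a small, explicitly known problem. Schur complements have long been used for this purpose in direct methods (Gill et al. [6]). Our polynomial is the Fejér kernel.

**3.1 Proposition.** *For every integer $q\ge2$ there is a polynomial $P_q$ of degree $q-2$ such that $R_q(t):=1-tP_q(t)$ satisfies*

$$
P_q(t)\ge\frac{q^2}{\pi^2L}R_q(t)\ge0\qquad\text{for }0\le t\le L.\tag{2}
$$

*Proof.* The formula

$$
R_q(L\sin^2\alpha)=\Big(\frac{\sin q\alpha}{q\sin\alpha}\Big)^2
$$

defines a polynomial of degree $q-1$ with $R_q(0)=1$, and hence defines $P_q$. Let $t=L\sin^2\alpha$ with $\sin q\alpha\ne0$. The classical identity $\sum_{k=0}^{q-1}\sin^{-2}(\alpha+k\pi/q)=q^2\sin^{-2}q\alpha$ gives

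$$
\frac1{R_q(t)}=1+\frac tL\sum_{k=1}^{q-1}\sin^{-2}(\alpha+k\pi/q).
$$

At least two of the $q$ numbers $\alpha+k\pi/q$, $0\le k<q$, lie within $\pi/q$ of a multiple of $\pi$. One of them has $k\ne0$, so the last sum is at least $q^2/\pi^2$. This gives (2) for these $t$, and by continuity on all of $[0,L]$. □

**3.2 Algorithm. Polynomial elimination (PEL)**

**Purpose:** Finds an $\varepsilon$-stationary point of (1)
**Input:** $x^0$ (starting point), $L$, $\varepsilon$
**Requirements:** $\|G\|\le L$, $f$ bounded below on the box
**Parameter:** an integer $q\ge2$; we write $P:=P_q(G_{FF})$

1. Put $x=x^0$. Compute $g(x)$, $G_{BB}$, $G_{FB}$ and $PG_{FB}$.
2. If $\|g_{\rm red}(x)\|\le\varepsilon$, return $x$.
3. Compute $Pg_F(x)$. For $s\in\mathbb R^B$, define
$$
r(s):=g_F(x)+G_{FB}(s-x_B),\qquad \Phi(s):=f(s,x_F)-\tfrac12r(s)^TPr(s).
$$
4. Find an $\varepsilon/2$-stationary point $s$ of $\Phi$ on $[\underline x_B,\overline x_B]$ with $\Phi(s)\le\Phi(x_B)$.
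5. Replace $x$ by $(s,\ x_F-Pr(s))$, compute $g(x)$, and go to step 2.

The quadratic $\Phi$ is explicitly known, so step 4 uses no evaluations.

**3.3 Theorem.** *Let $m+1\le27K$ and $q=1+\lfloor\sqrt{27K/(m+1)}\rfloor$. Then Algorithm 3.2 returns an $\varepsilon$-stationary point after at most $1+11\sqrt{(m+1)K}$ evaluations.*

*Proof.* For any feasible $s$, put $r=r(s)$ and $x^+=(s,x_F-Pr)$. Then

$$
g_B(x^+)=\nabla\Phi(s),\qquad g_F(x^+)=R_q(G_{FF})r .
$$

By (2),

$$
f(x^+)=\Phi(s)-\tfrac12r^TPR_q(G_{FF})r\le\Phi(s)-\frac{q^2}{2\pi^2L}\|g_F(x^+)\|^2.\tag{3}
$$

In particular, $\Phi$ is bounded below on its box. So step 4 can be carried out by the iteration of Proposition 2.1.

The point $s$ found there satisfies $\Phi(s)\le\Phi(x_B)\le f(x)$, since $P$ is positive semidefinite. If $x^+$ fails the stopping test then $\|g_F(x^+)\|^2>\frac34\varepsilon^2$, and (3) shows a gain of at least $q^2\varepsilon^2/(27L)$. Hence steps 3–5 are executed at most $1+27K/q^2$ times.

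Each such pass costs at most $q-1$ evaluations, and step 1 costs at most $1+m(q-1)$. The total is at most

$$
1+(m+1)(q-1)+27K/q\le1+2\sqrt{27(m+1)K}. \qquad\square
$$

## 4 A comb of hidden variables

We turn to the lower bound. Let $M$ be a large number; we shall use at most $M$ bounded variables. Put

$$
\lambda:=\log M,\qquad D:=3+4\lceil\lambda\rceil,\qquad \tau:=\frac1{10D},\qquad T:=\Big\lfloor\frac{c_0M}{\lambda^6}\Big\rfloor,
$$

$$
\nu:=T(D+1),\qquad J:=\Big\lfloor\frac M{400(D+1)}\Big\rfloor,\qquad\delta:=\frac{16\nu}J,\qquad\eta:=\sqrt{18\delta\lambda}.
$$

Since $\eta^2=O(c_0\lambda^{-3})$, we can fix the absolute constant $c_0\in\,]0,1]$ such that, for all sufficiently large $M$,

$$
T\ge2,\qquad D\le5\lambda,\qquad\delta\le\tfrac14,\qquad\eta^2\le10^{-7}\tau^2/\lambda.\tag{4}
$$

The **comb** is the graph with the $\nu$ **nodes** $(j,d)$, where $1\le j\le T$ is the **tooth** and $0\le d\le D$ is the **level**. Its edges join $(j,d)$ to $(j,d+1)$, and $(j,0)$ to $(j+1,0)$. The nodes of level 0 form the **spine**, and $o:=(1,0)$ is the **root**.

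Put $h_0=6$, $h_D=2$, and $h_d=4$ otherwise. Let $H$ be the adjacency matrix of the comb plus the diagonal matrix with entry $h_d$ at the nodes of level $d$. Its row sums are at most 9, so $\|H\|\le9$.

For each level we provide two **classes** of coordinates, one for the nodes in even teeth and one for those in odd teeth. Each class consists of $J$ **groups** of 200 coordinates. Thus each coordinate $i$ has a level $d(i)$, and there are $m_0:=400(D+1)J\le M$ coordinates.

We write $\Pi_\Gamma$ for the coordinate projector of a group $\Gamma$. For $i\in\Gamma$, let $v(i)\in\mathbb R^{m_0}$ have the entry 1 at $i$, the entry $-1/199$ elsewhere in $\Gamma$, and zeros outside $\Gamma$. The entries of $v(i)$ sum to zero, and $\sum_{i\in\Gamma}v(i)=0$.

The nodes are treated one at a time, tooth by tooth. When node $a$ is treated, we are given a subspace $\mathcal N_a\subseteq\mathbb R^{m_0}$. It represents what a method has learnt so far, and may be any function of the earlier choices.

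**4.1 Algorithm. Selection of a hidden vector**

**Purpose:** Assigns to node $a$ a group $\Gamma_a$, a **key** $i_a\in\Gamma_a$ and a vector $u_a\perp\mathcal N_a$
**Input:** $\mathcal N_a$, and a matrix $Y$ that is zero before the first call
**Requirements:** $\dim\mathcal N_a\le4\nu$

1. Let $\mathcal Z$ be the space of vectors that are supported on the unused groups of the class of $a$ and have sum zero on each group. Let $P$ be the orthogonal projector onto the orthogonal projection of $\mathcal N_a$ to $\mathcal Z$. Put $X_\Gamma:=P\Pi_\Gamma P$.
2. Among the unused groups $\Gamma$ of this class with $\operatorname{tr}X_\Gamma\le\delta$, choose one that minimizes $\operatorname{tr}\exp((Y+X_\Gamma)/\delta)$. Call it $\Gamma=\Gamma_a$, and add $X_\Gamma$ to $Y$.
3. For $i\in\Gamma$, put
$$
s(i):=(I-\Pi_\Gamma P\Pi_\Gamma)^{-1}v(i),\qquad w_a(i):=-(I-\Pi_\Gamma)Ps(i).
$$
4. Draw $i_a\in\Gamma$ uniformly at random. Put $v_a:=v(i_a)$, $w_a:=w_a(i_a)$ and $u_a:=v_a+w_a$.

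Step 2 uses the potential of Ahlswede & Winter [1], in the greedy form of Wigderson & Xiao [11].

Let $U,V,W$ be the matrices with the columns $u_a,v_a,w_a$. The **error matrix** is

$$
E:=UHU^T-VHV^T=WHV^T+UHW^T.
$$

Each column of $U,V,W$ is supported in the class of its node. Hence

$$
E_{ik}=0\qquad\text{if }|d(i)-d(k)|>1.\tag{5}
$$

**4.2 Proposition.** *Algorithm 4.1 is well defined. For every outcome of the draws, we have $u_a\perp\mathcal N_a$ and*

$$
\sum_a\max_{i\in\Gamma_a}\big(\xi^Tw_a(i)\big)^2\le\eta^2\|\xi\|^2\qquad\text{for all }\xi\in\mathbb R^{m_0}.\tag{6}
$$

*In particular, $\|W\|\le\eta$, $\|U\|\le2$ and $\|E\|\le30\eta$.*

*Proof.* At least $J-T\ge J/2$ groups of the class are unused. Since $\sum_\Gamma X_\Gamma=P$ has trace at most $4\nu$, at most $J/4$ groups have $\operatorname{tr}X_\Gamma>\delta$. So step 2 has at least $J/4$ candidates, and the mean of their $X_\Gamma$ is at most $(4/J)I$ in the semidefinite order.

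For a candidate, $\exp(X_\Gamma/\delta)\preceq I+2X_\Gamma/\delta$. We use the Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ for symmetric matrices (see Bhatia [2]). Averaging over the candidates shows that each call multiplies $\operatorname{tr}\exp(Y/\delta)$ by at most

$$
1+\frac8{\delta J}=1+\frac1{2\nu}.
$$

The final trace is therefore at most $Me^{1/2}$, so that $\|Y\|\le2\delta\lambda$.

The matrix $\Pi_\Gamma P\Pi_\Gamma$ has norm at most $\delta\le\frac14$ and maps into $\mathcal Z$. Hence $s(i)$ exists, lies in $\mathcal Z$, is supported on $\Gamma$, and has norm at most 2. Moreover,

$$
v(i)+w_a(i)=(I-P)s(i).
$$

This vector lies in $\mathcal Z$ and is orthogonal to the range of $P$. It is thus orthogonal to $\mathcal N_a$.

Finally,

$$
|\xi^Tw_a(i)|\le2\|\Pi_\Gamma P\xi\|+2\delta\|\Pi_\Gamma\xi\|.
$$

Since the $\Gamma_a$ are disjoint, the left side of (6) is at most $8\xi^TY\xi+8\delta^2\|\xi\|^2\le18\delta\lambda\|\xi\|^2$. The norm bounds follow from (6), (4) and $\|V\|^2=200/199$. □

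For $\beta\in\{0,1\}^T$, put $\beta_0:=1$, and let $\operatorname{var}\beta$ be the number of $j\ge1$ with $\beta_j\ne\beta_{j-1}$. Let $x^\beta\in\{0,1\}^{m_0}$ have the entry $\beta_j$ at all keys of tooth $j$, and zeros at the coordinates that are not keys.

These vectors can have norm $\sqrt\nu$, so the bound on $\|E\|$ is too weak for them. We call an outcome of the draws **balanced** if

$$
\#\{i\mid |(Ex^\beta)_i|\ge\tau/3\}\le\tfrac1{10}\operatorname{var}\beta\qquad\text{for all }\beta\in\{0,1\}^T.\tag{7}
$$

**4.3 Proposition.** *The outcome is balanced with probability at least $\frac12$.*

*Proof.* Fix $\beta$ and $\xi\in\mathbb R^{m_0}$. We regard $\beta$ as a vector indexed by the nodes and constant on teeth, so that $V^Tx^\beta=\beta$. With $\zeta:=WHU^T\xi$, we have

$$
\xi^TEx^\beta=\sum_a\chi_a,\qquad\chi_a:=(H\beta)_a\,\xi^Tw_a(i_a)+\beta_a\zeta_{i_a}.
$$

Let $a$ lie in tooth $j$. A vector $w_{a'}$ can be nonzero on $\Gamma_a$ only if $a'$ has the same class as $a$ and was treated earlier. Such a node lies in a tooth $\le j-2$, so its neighbors lie in teeth $\le j-1$. Hence the restriction of $\zeta$ to $\Gamma_a$ is determined before $i_a$ is drawn.

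This restriction has sum zero, because every $w_{a'}$ has sum zero on every group. Also $\sum_{i\in\Gamma_a}w_a(i)=0$, because $w_a(i)$ is linear in $v(i)$. Thus $\chi_a$ has mean zero given the earlier draws. Furthermore,

$$
|\chi_a|\le c_a:=9\max_{i\in\Gamma_a}|\xi^Tw_a(i)|+\|\Pi_{\Gamma_a}\zeta\|,
$$

and $c_a$ is determined by the earlier draws. By (6) and $\|\zeta\|\le18\eta\|\xi\|$, we always have $\sum_ac_a^2\le(27\eta\|\xi\|)^2$.

Hoeffding's lemma, applied conditionally, shows that $\exp(t\sum\chi_a-\frac12t^2\sum c_a^2)$ has mean at most 1 for every $t$. Consequently, for $b>0$,

$$
\Pr(\xi^TEx^\beta\ge b)\le\exp\Big(-\frac{b^2}{2(27\eta\|\xi\|)^2}\Big).\tag{8}
$$

Suppose that (7) fails for some $\beta$, and let $s\ge1$ be its left side. Then $\operatorname{var}\beta<10s$, and $\xi^TEx^\beta\ge s\tau/3$ for some $\xi\in\{0,\pm1\}^{m_0}$ with $s$ nonzero entries. For given $s$, there are at most $(T+1)^{10s}(2M)^s\le M^{12s}$ possible pairs $(\beta,\xi)$. By (8) and (4), each satisfies the inequality with probability at most $M^{-13s}$. The probability of failure is therefore at most $\sum_{s\ge1}M^{-s}\le\frac12$. □

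## 5 Stationary points of the comb

We define the **thresholds**

$$
\theta_0:=\tfrac45,\qquad\theta_d:=\tfrac15-d\tau\ge\tfrac1{10}\quad(1\le d\le D),
$$

and, on the box $[0,1]^{m_0}$, the quadratics

$$
p(x):=\sum_i\Big(\theta_{d(i)}x_i+\tfrac12h_{d(i)}x_i^2\Big),\qquad\varphi(x):=p(x)-\tfrac12x^TUHU^Tx-u_o^Tx.\tag{9}
$$

The function $p$ does not depend on the choices made in Section 4.

To see the idea, suppose that $W=0$. Then a key at its upper bound drives the neighboring keys to their upper bounds, starting from the root. A plain chain would do the same. However, a plain chain has many unstable local equilibria, whose combined effect through $E$ could stop the propagation. The decreasing thresholds confine such equilibria to the tips of the teeth, far from the spine.

**5.1 Theorem.** *We have $\varphi\ge-\frac92\nu-1$ on the box. Suppose that the outcome is balanced, that $x\in[0,1]^{m_0}$, and that some $\hat g$ compatible with $x$ satisfies*

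$$
\|\hat g-\nabla\varphi(x)\|_\infty\le\tau/6 .
$$

*Then, among the coordinates of level 0, $x$ equals 1 at the keys and 0 elsewhere.*

*Proof.* Put $\mu:=V^Tx\in[-1,1]^\nu$. Since $\|x\|^2\le\sum_ix_i$, Proposition 4.2 gives

$$
\varphi(x)=p(x)-\tfrac12\mu^TH\mu-\mu_o-\tfrac12x^TEx-w_o^Tx\ge\big(\tfrac1{10}-16\eta\big)\sum_ix_i-\tfrac92\nu-1 .
$$

This proves the first claim.

For the second claim, let $e_o$ be the unit vector of the root, and write

$$
\hat g=\nabla p(x)-V(H\mu+e_o)+e,\qquad e:=-Ex-w_o+\hat g-\nabla\varphi(x).\tag{10}
$$

Call a coordinate $i$ **bad** if $|e_i|\ge\tau$, and **good** otherwise. Since $\|w_o\|\le\eta\le\tau/6$,

$$
|(Ex)_i|\ge2\tau/3\qquad\text{for every bad }i.\tag{11}
$$

Define $\beta_j:=1$ if $x$ equals 1 at the key of $(j,0)$, and $\beta_j:=0$ otherwise.

*Step 1: Good coordinates.* The entries of $H\mu+e_o$ have modulus at most 10. If $i$ is good and not a key, then $\hat g_i\ge\frac1{10}-\frac{10}{199}-\tau>0$, so $x_i=0$.

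We write $x_a$ for the value of $x$ at the key of $a$. Let $\sigma_a$ be the sum of $x_{a'}$ over the neighbors $a'$ of $a$, increased by 1 if $a=o$. Call $a$ **regular** if the groups of $a$ and of its neighbors contain only good coordinates.

If $a$ is regular of level $d$, then $\mu$ agrees with the key values at $a$ and its neighbors. The diagonal terms in (10) cancel, and $\hat g_{i_a}=\theta_d-\sigma_a+e_{i_a}$. Hence

$$
x_a<1\ \Rightarrow\ \sigma_a<\theta_d+\tau,\qquad\quad x_a>0\ \Rightarrow\ \sigma_a>\theta_d-\tau.\tag{12}
$$

*Step 2: Good teeth.* Let $1\le j\le T$ and $0\le d\le D-3$. Suppose that all groups of the nodes $(j',d')$ with $|j'-j|\le2$ and $d'\le d+3$ contain only good coordinates. We claim that

$$
\beta_j=\beta_{j-1},\qquad x_{(j,d')}=\beta_j\quad\text{for all }d'\le d.\tag{13}
$$

The nodes $(j',d')$ with $|j'-j|\le1$ and $d'\le d+2$ are regular and form a connected graph. If one of them has the value 1, then by (12) all of them do, and (13) holds. This always happens for $j=1$, since $\sigma_o\ge1$.

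Otherwise $j\ge2$ and $\beta_{j-1}=\beta_j=0$. The first implication in (12), applied to $(j',d'+1)$, gives

$$
x_{(j',d')}<\theta_{d'+1}+\tau\le\tfrac15\qquad\text{for }|j'-j|\le1,\ d'\le d+1 .
$$

Thus $\sigma_{(j,0)}<\frac35<\theta_0-\tau$, and $x_{(j,0)}=0$. If $1\le d'\le d$ and $x_{(j,d'-1)}=0$, then

$$
\sigma_{(j,d')}=x_{(j,d'+1)}<\theta_{d'+2}+\tau=\theta_{d'}-\tau ,
$$

so that $x_{(j,d')}=0$. Now (13) follows by induction.

*Step 3: Counting.* Among the coordinates of level at most $d$, let $\alpha_d$ be the number of bad ones, and $\omega_d$ the number at which $x$ differs from $x^\beta$. A bad coordinate violates the hypothesis of Step 2 for at most five values of $j$. Steps 1 and 2 therefore give

$$
\operatorname{var}\beta\le5\alpha_3,\qquad\omega_d\le\alpha_d+5(d+1)\alpha_{d+3}\le6D\alpha_{d+3}\quad(d\le D-3).\tag{14}
$$

By (11), a bad coordinate $i$ satisfies $|(Ex^\beta)_i|\ge\tau/3$ or $|(E(x-x^\beta))_i|\ge\tau/3$. By (5), the part of $E(x-x^\beta)$ on the levels $\le d$ has squared norm at most $(30\eta)^2\omega_{d+1}$. For $3\le d\le D-4$, we obtain from (7), (14) and (4)

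$$
\alpha_d\le\frac{\operatorname{var}\beta}{10}+\frac{8100\,\eta^2}{\tau^2}\,\omega_{d+1}\le\frac{\alpha_d}2+\frac{\alpha_{d+4}}{16}.
$$

Thus $\alpha_d\le\alpha_{d+4}/8$, and

$$
\alpha_3\le8^{-\lceil\lambda\rceil}\alpha_D\le8^{-\lambda}M<1 .
$$

So $\alpha_3=0$. By (14), all $\beta_j$ equal 1 and $\omega_0=0$. □

## 6 Some auxiliary results

We now prepare two kinds of unbounded variables. Fix an integer $q\ge1$ and put $r:=2^{-1/q}$. Then

$$
r^q=\tfrac12,\qquad 1-r\ge\frac1{2q},\qquad1-r^2\le\frac2q .
$$

Let $\mathcal Y$ be the Hilbert space of square summable sequences $y=(y_0,y_1,\dots)$ with $y_k\in\mathbb R^{m_0}$. Only a finite-dimensional subspace will be used in the end. We define

$$
Sy:=(y_1,y_2,\dots),\qquad A:=I-rS,\qquad\Psi x:=\sqrt{1-r^2}\,(x,rx,r^2x,\dots).
$$

Then $\Psi$ is an isometry, and

$$
SS^*=I,\qquad S\Psi=r\Psi,\qquad\|A\|\le2,\qquad\|A^{-1}\|\le2q .
$$

A finite-dimensional subspace $\mathcal K\subset\mathcal Y$ is **invariant** if $S\mathcal K\subseteq\mathcal K$. With $P_{\mathcal K}$ denoting its orthogonal projector, its **exposure** is

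$$
\operatorname{ex}\mathcal K:=\operatorname{tr}\Psi^*P_{\mathcal K}\Psi .
$$

Part (i) of the next result will show that an evaluation adds only $O(1/q)$ to the exposure. Part (ii) says that, while the exposure is small, most directions in $\mathbb R^{m_0}$ can still be hidden.

**6.1 Proposition.** *Let $\mathcal K$ be invariant.*

*(i) If $Sy\in\mathcal K$, then $\mathcal K+\mathbb Ry$ is invariant and has exposure at most $\operatorname{ex}\mathcal K+2/q$.*

*(ii) There is a subspace $\mathcal N\subseteq\mathbb R^{m_0}$ with $\dim\mathcal N\le2\operatorname{ex}\mathcal K$ such that, for every $u\perp\mathcal N$, some $b\in\mathcal Y$ satisfies*

$$
b\perp\mathcal K,\qquad\Psi^*b=u,\qquad\|b\|\le\sqrt2\,\|u\|,
$$

*and $\mathcal K+\mathbb Rb$ is invariant with exposure at most $\operatorname{ex}\mathcal K+1$.*

*Proof.* Adjoining a unit vector $y\perp\mathcal K$ increases the exposure by $\|\Psi^*y\|^2\le1$.

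(i) We may assume that $y\perp\mathcal K$ and $\|y\|=1$. Put $y':=A^{-1}y=\sum_{k\ge0}r^kS^ky$. Then $y'=y+rSy'$ and $Sy'\in\mathcal K$. Hence $\|y'\|^2=1+r^2\|Sy'\|^2$, and

$$
\|y'_0\|^2=\|y'\|^2-\|Sy'\|^2\le1 .
$$

Since $\Psi^*y=\sqrt{1-r^2}\,y'_0$, the increase is at most $1-r^2\le2/q$.

(ii) Let $\mathcal N$ be spanned by the eigenvectors of $R:=\Psi^*P_{\mathcal K}\Psi$ with eigenvalue greater than $\frac12$. For $u\perp\mathcal N$, solve $(I-R)u'=u$ with $u'\perp\mathcal N$, and put $b:=(I-P_{\mathcal K})\Psi u'$. Then $\Psi^*b=u$ and $\|b\|^2=u^Tu'\le2\|u\|^2$. The space $\mathcal K+\mathbb Rb=\mathcal K+\mathbb R\Psi u'$ is invariant because $S\Psi=r\Psi$. □

The second kind of variable delays the passage from one tooth to the next. A **line** consists of $q+1$ scalar variables $z_0,\dots,z_q$. We give each edge of the comb a line, with the ends $z_0$ and $z_q$ attached to its two nodes.

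For $2\le j\le T$, **spine line $j$** has $z_0$ attached to $(j-1,0)$ and $z_q$ attached to $(j,0)$. We add spine line 1, with only $z_q$ attached to the root, and spine line $T+1$, with only $z_0$ attached to $(T,0)$. A node of level $d$ then carries $h_d/2$ ends.

Let $z$ collect the variables of all lines, and put $\kappa:=\sqrt{2(1-r^2)}$. We define two matrices $C$, $\Lambda$ and a vector $\ell$ as follows.

- $(Cz)_a$ is $\kappa$ times the sum of the ends attached to node $a$.
- $\ell^Tz$ is $\kappa$ times the variable $z_0$ of spine line 1.
- $\Lambda$ is block diagonal, with one tridiagonal block per line. Each block has the diagonal $(1,1+r^2,\dots,1+r^2,1)$ and the off-diagonal entries $-r$.

**6.2 Proposition.** *The eigenvalues of $\Lambda$ lie in $[(2q)^{-2},4]$. Moreover, $\|C\|\le\sqrt6$ and*

$$
C\Lambda^{-1}C^T=H,\qquad C\Lambda^{-1}\ell=e_o,\qquad\ell^T\Lambda^{-1}\ell=2.\tag{15}
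$$

*Proof.* The eigenvalue bounds follow from Gershgorin's theorem. The rows of $C$ are orthogonal, with squared norm at most $3\kappa^2\le6$. Multiplication shows that the inverse of a block has the entries $r^{|i-k|}/(1-r^2)$. After multiplication by $\kappa^2$, its diagonal entries equal 2, and the entry joining the two ends equals $2r^q=1$. This gives (15). □

## 7 Complexity – the lower bound

**7.1 Theorem.** *There are absolute constants $c_1>0$ and $M_0$ such that*

$$
Q(n,m,K)\ge c_1\frac{\sqrt{MK}}{(\log M)^{9/2}}
$$

*whenever $M_0\le M\le\min\{m,K\}$ and $n\ge5\sqrt{MK}$.*

*Proof.* We use the notation of Sections 4–6, and choose $q$ at the end. Put $t:=Tq$ and assume for now that

$$
n\ge2m_0+2t+1.\tag{16}
$$

We write the variables as $(x,\xi)\in[0,1]^{m_0}\times\mathbb R^{n-m_0}$ and start at the origin. Fix a deterministic method that uses at most $t$ evaluations. By adding redundant ones, we may assume that it uses exactly $t$.

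*Step 1: The model.* Let $B$ be the operator whose columns are vectors $b_a\in\mathcal Y$, one for each node. They will be mutually orthogonal, with $\Psi^*b_a=u_a$ and $\|b_a\|\le3$. For $v=(y,z)$, define

$$
F(x,v):=p(x)+\tfrac12\|Ay-\Psi x\|^2-\langle Ay,BCz\rangle+\tfrac12\|BCz\|^2+\tfrac12z^T\Lambda z-\ell^Tz.\tag{17}
$$

Its partial gradients are

$$
\begin{aligned}
\nabla_xF&=\nabla p(x)+x-\Psi^*Ay,\\
\nabla_yF&=A^*(Ay-BCz-\Psi x),\\
\nabla_zF&=\Lambda z-\ell-C^TB^*(Ay-BCz).
\end{aligned}\tag{18}
$$

The objective function will be the quadratic

$$
f(x,\xi):=F(x,O\xi).
$$

Here $O$ is a linear map that sends each vector of an orthonormal basis of $\mathbb R^{n-m_0}$ to zero or to a unit vector, with mutually orthogonal images. Since $\|O\|\le1$ and $\|B\|\le3$, the norm of the Hessian of $f$ is bounded by an absolute constant $L_0$.

*Step 2: Answering the evaluations.* We construct $B$, $O$ and the basis while the method runs. We also maintain a subspace $\mathcal K\subset\mathcal Y$, initially zero. An evaluation at $(x,\xi)$ is handled as follows.

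1. If necessary, add one basis vector so that $\xi$ lies in the span of the basis, and map it to zero. Put $v:=O\xi$.
2. Compute (17) and (18) at $(x,v)$, replacing the columns of $B$ not yet chosen by zero. Adjoin $\nabla_yF$ to $\mathcal K$.
3. If necessary, add one basis vector and choose its image so that $\nabla_vF$ lies in the range of $O$.
4. Return the value $F$ and the gradient $(\nabla_xF,\ O^*\nabla_vF)$.

After evaluation number $jq$, for $j=1,\dots,T$, we treat the nodes $a$ of tooth $j$ in turn. We take $\mathcal N_a$ from Proposition 6.1(ii) and select $u_a$ by Algorithm 4.1. We then let $b_a$ be the corresponding vector of Proposition 6.1(ii), and adjoin it to $\mathcal K$. All choices other than the keys are made by fixed rules.

We verify that this is possible. The vector $v=(y,z)$ lies in the span of the earlier vectors $\nabla_vF$, so $y\in\mathcal K$. If $\mathcal K$ is invariant, then

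$$
y':=Ay-BCz\in\mathcal K,\qquad S\nabla_yF=(S-rI)(y'-\Psi x)=(S-rI)y'\in\mathcal K.\tag{19}
$$

By Proposition 6.1, $\mathcal K$ therefore stays invariant, and at all times

$$
\operatorname{ex}\mathcal K\le2t/q+\nu=2T+\nu\le2\nu .
$$

Hence $\dim\mathcal N_a\le4\nu$, as Algorithm 4.1 requires. The $b_a$ have the properties announced in Step 1.

*Step 3: Consistency.* We show that all answers are correct for the final $f$. Consider evaluation number $(j-1)q+s$, where $1\le s\le q$. The columns of $B$ are then known exactly for the teeth $1,\dots,j-1$. We claim that the computed $\nabla_zF$ vanishes

- on the lines inside the teeth $j,\dots,T$,
- on the spine lines $j+1,\dots,T+1$, and
- at the variables $z_s,\dots,z_q$ of spine line $j$.

By induction, the argument $z$ vanishes on the first two sets and at $z_{s-1},\dots,z_q$ of spine line $j$. In (18), the term $\Lambda z$ extends the support within a line by at most one position. The other terms affect only ends attached to treated nodes, and the variable $z_0$ of spine line 1. This proves the claim.

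In particular, $(Cz)_a=0$ for every untreated node $a$. Hence $BCz$ does not depend on the columns chosen later. These columns are orthogonal to the current $\mathcal K$, so by (19) they do not change $B^*(Ay-BCz)$ either. Thus the computed values of (17) and (18) are correct for the final $B$.

Later images under $O$ are orthogonal to the computed $\nabla_vF$. So $O^*\nabla_vF$ is also correct for the final $O$.

*Step 4: Reduction to the comb.* Since $\Psi^*B=U$, completing the squares in (17) and using (15) gives

$$
F(x,v)=\varphi(x)-1+\tfrac12\|\rho\|^2,\tag{20}
$$

where $\rho=(\rho_1,\rho_2)$ is given by

$$
\rho_1:=Ay-BCz-\Psi x,\qquad\rho_2:=\Lambda^{1/2}z-\Lambda^{-1/2}(C^TU^Tx+\ell).
$$

For each $x$, there is a unique $\hat v(x)=(\hat y,\hat z)$ with $\rho=0$, and it is affine in $x$. The evaluations have used at most $2t$ basis vectors. By (16), we can add up to $m_0+1$ more, so that the range of $O$ contains every $\hat v(x)$. We complete the basis and map the remaining vectors to zero. This defines $f$.

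We have $f(0)=0$. By (20) and Theorem 5.1, $f\ge-\Delta_0$ on the box, where $\Delta_0:=7\nu$.

Put $\varepsilon_0:=\tau/(1000q)$. Let $(x,\xi)$ be any $\varepsilon_0$-stationary point of $f$, and put $v=O\xi$. By (15), $\|C\Lambda^{-1/2}\|\le3$. Hence

$$
\|z-\hat z\|\le2q\|\rho_2\|,\qquad\|y-\hat y\|\le2q\big(\|\rho_1\|+9\|\rho_2\|\big),
$$

so that $\|v-\hat v(x)\|\le20q\|\rho\|$. Since $v-\hat v(x)$ lies in the range of $O$ and $\|O^*\nabla_vF\|\le\varepsilon_0$,

$$
\|\rho\|^2=\langle\nabla_vF,\ v-\hat v(x)\rangle\le20q\varepsilon_0\|\rho\| .
$$

Differentiating (20) with respect to $x$ now gives

$$
\|\nabla_xf-\nabla\varphi(x)\|=\|\Psi^*\rho_1+UC\Lambda^{-1/2}\rho_2\|\le7\|\rho\|\le140q\varepsilon_0 .
$$

Therefore some $\hat g$ compatible with $x$ satisfies $\|\hat g-\nabla\varphi(x)\|\le141q\varepsilon_0<\tau/6$. If the outcome is balanced, Theorem 5.1 applies. It shows that, on the group of the node $(T,0)$, the vector $x$ is the indicator of the key.

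*Step 5: The method fails.* The output of the method is determined by the $t=Tq$ answers. The key of $(T,0)$ is drawn afterwards, uniformly from its group. So the output agrees with the indicator of this key on that group with probability at most $1/200$.

By Proposition 4.3, there is a balanced outcome for which it does not agree. For the resulting fixed quadratic $f$, the method receives the answers constructed above, and its output is not $\varepsilon_0$-stationary.

*Step 6: The choice of $q$.* We have shown that, under (16), $Q(n,m,K_0)>Tq$, where

$$
K_0:=L_0\Delta_0/\varepsilon_0^2\le C_0T\lambda^3q^2
$$

with an absolute constant $C_0\ge1$. Choose

$$
q:=\Big\lfloor\sqrt{K/(C_0T\lambda^3)}\Big\rfloor .
$$

Since $T\le M/\lambda^6\le K/\lambda^6$, we have $q\ge1$ for large $M$. Both $t$ and $m_0$ are at most $\sqrt{MK}$, so (16) holds. Finally $K_0\le K$, and

$$
Q(n,m,K)>Tq\ge\frac12\sqrt{\frac{TK}{C_0\lambda^3}}\ge c_1\frac{\sqrt{MK}}{\lambda^{9/2}} .\qquad\square
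$$

Combining the upper and lower bounds answers the question posed in the introduction.

**7.2 Theorem.** *There are absolute constants $c_2,C_2,M_1>0$ such that, whenever $\overline M:=\min\{m,n,K\}\ge M_1$, the complexity of deterministic methods satisfies*

$$
c_2\,\frac{\min\{n,\sqrt{mK},K\}}{(\log\overline M)^{9/2}}\ \le\ Q(n,m,K)\ \le\ C_2\min\{n,\sqrt{mK},K\}.
$$

*Proof.* The upper bound follows from Proposition 2.1, together with Theorem 3.3 when $m\le K$.

For the lower bound, put

$$
M:=\min\{m,K,n/5\},\qquad K':=\min\{K,\ n^2/(25M)\}.
$$

Then $\overline M/5\le M\le\overline M$, $M\le K'\le K$ and $n\ge5\sqrt{MK'}$. Moreover,

$$
\sqrt{MK'}=\min\Big\{\sqrt{mK},\ K,\ \sqrt{nK/5},\ n/5\Big\}\ge\tfrac15\min\{n,\sqrt{mK},K\}.
$$

Now apply Theorem 7.1 with $K'$ in place of $K$. □

Thus, in high dimension and up to logarithmic factors, $m$ bounds multiply the deterministic cost of a quadratic problem by $\sqrt m$. The advantage of CG over gradient projection disappears when $m$ reaches $K$. Better rules for the working set or the search path cannot prevent this, and neither can the reuse of old gradients. By Step 5, the same lower bound holds for the task of naming the active bounds of some $\varepsilon$-stationary point.

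The constants in Theorem 7.1 are far from practical, and we do not know whether the logarithmic factor is needed. Since the objective function is adapted to the method, the proof does not cover randomized methods. Whether these can improve on the factor $\sqrt m$ remains open.
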